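\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1.}}{\hfill$\square$\medskip}

\def\E{{\sf E}}
\def\prob{{\sf Prob}}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Principal Component Analysis for Distributed Data:\\ A Short Proof from Fourth Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n\times d$ matrix $A=A^1+\cdots+A^s$ is spread over $s$ servers, one summand each. Kannan, Vempala and Woodruff showed that a rank-$k$ approximation with relative error $\eps$ can be computed with $O(sdk/\eps+sk^2/\eps^4)$ words of communication. We give a short proof from first principles. It uses a fourth moment bound and the inequalities of Markov, Chebyshev and Jensen. It needs no subspace embeddings, nets, approximate matrix multiplication or sketched regression, and a two-line rounding lemma controls the word length. The proof also gives the stronger bound $O(sdk+sk^2/\eps^4)$, whose leading term is due to Boutsidis, Woodruff and Zhong, without their smoothed analysis.
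\end{abstract}

\section{Introduction}
When a data set is stored on many machines, the main cost of analyzing it is often communication. Principal Component Analysis (PCA) asks for a $k$-dimensional subspace that lies close to the rows of the data matrix. In the arbitrary partition model, the data matrix is the sum of the matrices held by the servers, so it may be that no server knows even one entry. The main theorem of Kannan, Vempala and Woodruff \cite[Theorem 1.1]{KVW} says that approximate PCA is nevertheless possible with a number of communicated words that is independent of the number of rows. This paper gives a simpler proof of that theorem. The lower bounds and the results on higher correlations in \cite{KVW} are separate and are not treated here.

\paragraph{Model.}
We use the model of \cite{KVW}. One of the $s$ servers acts as the Central Processor (CP). In a round, the CP sends a message to every server and collects the replies. There is no shared randomness. Local time and space are counted in arithmetic operations and stored numbers, and the singular value decomposition is available as a subroutine. A $b$-bit entry is, after a common scaling, an integer of absolute value at most $2^b$.

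When counting bits we assume that the name of a server fits in a word, that is, $\log s=O(b+\log(nd))$. This is implicit in \cite{KVW}, whose protocol, like the one below, broadcasts a sum of $s$ sketches. Without it, both protocols need $\log s$ more bits per word.

\paragraph{Our Results.}
Throughout, $\|\cdot\|$ is the Frobenius norm of a matrix and $|\cdot|$ is the Euclidean length of a vector.

\begin{theorem}\label{thm:main}
Let server $t$ hold an $n\times d$ matrix $A^t$, let $A=\sum_{t=1}^s A^t$, and let $k\ge1$ and $0<\eps\le 1$. There is a three-round protocol, running in polynomial time and linear space, after which server $t$ holds a matrix $C^t$ such that $C=\sum_t C^t$ has rank at most $k$ and, with any prescribed constant probability less than one,
\[
\|A-C\|\le(1+\eps)\min_{\mathrm{rank}(X)\le k}\|A-X\|.
\]
The protocol communicates $O(sdk+sk^2/\eps^4)$ real numbers. If the $A^t$ have $b$-bit entries, each of these numbers is a word of $O(b+\log(nd))$ bits.
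\end{theorem}

This contains Theorem 1.1 of \cite{KVW}, which has $sdk/\eps$ in place of $sdk$.

We know of two earlier routes to that theorem. The original one, also presented in \cite[Section 4.4]{W14}, sketches in two adaptive stages. The first stage cites a theorem of Clarkson and Woodruff \cite{CW09} that the row space of a sketch contains a good rank-$k$ approximation. That theorem rests on sketched regression, and hence on subspace embeddings and approximate matrix multiplication. The second stage needs another subspace embedding, obtained from a high-moment bound under limited independence and a net argument.

The second route is that of Boutsidis, Woodruff and Zhong \cite{BWZ}, who sketch on both sides at once and obtain the leading term $sdk$. They cite the projection-cost preserving sketches of Cohen, Elder, Musco, Musco and Persu \cite{CEMMP}. The simplest analysis of these sketches that we know \cite{MM} splits the error into head, tail and cross terms. It bounds them by a subspace embedding, two matrix multiplication estimates and a norm estimate. To bound the word length, \cite{BWZ} add noise to the input, invoke the smoothed analysis of Tao and Vu, and use a separate protocol for inputs of small rank.

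Our protocol is the basic two-sided protocol of \cite{BWZ}, with one message rounded. The contribution is the analysis, which has two parts.
\begin{itemize}
\item The only uniform statement needed is that a sketch does not \emph{underestimate} the cost of any projection. We obtain this for all projections at once by bounding a single Gaussian average (Theorem \ref{thm:sketch}).
\item Rounding the coefficients with which the rows of a matrix are combined causes only a \emph{relative} error, whatever the rank or condition number of the matrix (Lemma \ref{lem:round}). So one protocol serves for both real numbers and words.
\end{itemize}

The Gaussian averaging is an instance of the PAC-Bayesian method of Audibert and Catoni \cite{AC}. The closest earlier use is by Oliveira \cite{O}, who bounded the smallest eigenvalue of a sample covariance matrix from fourth moments and noted that $4$-wise independence suffices; see also Zhivotovskiy \cite{Z}. Our scalar estimate and change of measure come from that argument. Oliveira encodes a vector in the mean of a Gaussian. We encode a whole projection in its covariance, and this removes the head, tail and cross terms. The regularization we use is that of ridge leverage scores \cite{CMM}, and Lemma \ref{lem:round} is in the spirit of the deterministic range finder bound in \cite{HMT}. We have not found this choice of covariance, or this treatment of the word length, in earlier work. None of the results of these papers is used in the proof.

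\section{Low-rank Approximation}
Write $f_k(A)$ for the minimum of $\|A-X\|$ over matrices $X$ of rank at most $k$. If $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $A$, then $f_k(A)^2=\sum_{j>k}\sigma_j^2$, and the minimum is attained by projecting onto the top $k$ left or right singular vectors. All projections below are orthogonal.

\subsection{Upper bound for low rank approximation}
An $m\times n$ \emph{sign sketch} is a matrix with rows $\xi_1^T/\sqrt m,\ldots,\xi_m^T/\sqrt m$, where the vectors $\xi_i$ are independent and each has $4$-wise independent uniform $\pm1$ coordinates. By the standard construction, a row is described by $O(\log n)$ bits: evaluate a random polynomial of degree at most $3$ at $n$ distinct points of a field of size $2^r=O(n)$, and keep one bit of each value.

We will prove the following two properties.

\begin{theorem}\label{thm:sketch}
Let $A$ be an $n\times d$ matrix, let $0<\eta,\delta<1$, and let $S$ be an $m\times n$ sign sketch with $m\ge 2k/(\delta\eta^2)$. With probability at least $1-3\delta$,
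\begin{enumerate}
\item[(a)] $f_k(SA)^2\le(1+\eta)f_k(A)^2$, and
\item[(b)] $\|SA(I-P)\|^2\ge(1-64\eta)\|A(I-P)\|^2$ for every projection $P$ of rank at most $k$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:round}
Let $B$ be an $m\times d$ matrix, let $U$ be an $m\times k$ matrix with orthonormal columns, and suppose $\|W-U\|\le\eta$. If $P$ is the projection onto the row space of $W^TB$, then
\[
(1-\eta^2)\,\|B(I-P)\|^2\le\|(I-UU^T)B\|^2.
\]
\end{lemma}

Here is the protocol. Its failure probability will be at most $6\delta$.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\medskip
{\sc SketchAndRound}$(k,\eps,\delta)$

\smallskip
Set $\eta=\eps/130$ and $m=\lceil 2k/(\delta\eta^2)\rceil$.
\begin{enumerate}
\item The CP broadcasts the descriptions of independent sign sketches $S$ and $T$, of sizes $m\times n$ and $m\times d$. Server $t$ returns $SA^tT^T$. The replies add up to $M=SAT^T$.
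\item The CP computes the $m\times k$ matrix $U$ of the top $k$ left singular vectors of $M$. It rounds each entry to the nearest multiple of $1/m$ and broadcasts the result $W$. Server $t$ returns $W^TSA^t$. The replies add up to $Y=W^TSA$.
\item The CP broadcasts $Y$. Server $t$ outputs $C^t=A^tP$, where $P$ is the projection onto the row space of $Y$.
\end{enumerate}
}}
\end{center}

\begin{proofof}{Theorem \ref{thm:sketch}}
If $\xi$ is a vector of $4$-wise independent uniform signs, or a standard Gaussian vector, then for every fixed matrix $X$,
\begin{equation}\label{eq:moments}
\E|X^T\xi|^2=\|X\|^2,\qquad \E|X^T\xi|^4\le3\|X\|^4 .
\end{equation}
Indeed, for one column $y$, expansion gives $\E(y\cdot\xi)^2=|y|^2$ and $\E(y\cdot\xi)^4\le3|y|^4$. For two columns $y,z$, Cauchy--Schwarz then gives $\E(y\cdot\xi)^2(z\cdot\xi)^2\le3|y|^2|z|^2$, and we sum over all pairs. Since $\|SX\|^2$ is the average of the $m$ independent variables $|X^T\xi_i|^2$, Chebyshev's inequality gives
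\begin{equation}\label{eq:cheb}
\prob\Big(\big|\|SX\|^2-\|X\|^2\big|>\eta\|X\|^2\Big)\le\frac{2}{m\eta^2}\le\delta .
\end{equation}
Take $X=A-A_k$, with $A_k$ a best rank-$k$ approximation of $A$. As $f_k(SA)\le\|SX\|$, part (a) fails with probability at most $\delta$.

For (b), fix $\tau>0$ with $\tau\ge f_k(A)^2$. We show that, with probability at least $1-2\delta$, the inequality holds for all $P$ with $\|A(I-P)\|^2\ge\tau$. This suffices: take $\tau=f_k(A)^2$ if this is positive, and otherwise intersect the decreasing events given by $\tau=1,\frac12,\frac13,\ldots$. Rescale $A$ so that $\tau=k$, and put
\[
G=A^TA,\qquad \Delta=A^TA-(SA)^T(SA),\qquad K=(I+G)^{-1}.
\]
Then
\begin{equation}\label{eq:ridge}
\tr(GK)=\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}\le k+f_k(A)^2\le2k .
\end{equation}

\smallskip\noindent{\em One Gaussian average.}
Let $\gamma=\eta/k$ and fix $x\in\R^d$. By (\ref{eq:moments}) and the inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
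\[
\E\, e^{-\gamma(\xi_i\cdot Ax)^2}\le1-\gamma|Ax|^2+\tfrac32\gamma^2|Ax|^4\le\exp\big(-\gamma|Ax|^2+\tfrac32\gamma^2|Ax|^4\big).
\]
Multiplying over the $m$ rows gives $\E_S\, e^{F(x)}\le1$, where
\[
F(x)=m\gamma\,x^T\Delta x-\tfrac32m\gamma^2|Ax|^4 .
\]
Let $p_K$ be the density of $N(0,K)$ and let $Z=\int e^{F(x)}p_K(x)\,dx$, so that $\E_S Z\le1$. Apply Markov's inequality to $Z$, and apply (\ref{eq:cheb}) to $X=AK^{1/2}$, for which $\|X\|^2\le 2k$ by (\ref{eq:ridge}). With probability at least $1-2\delta$,
\begin{equation}\label{eq:good}
Z\le1/\delta\qquad\text{and}\qquad\tr(\Delta K)\ge-2\eta k .
\end{equation}
Fix any $S$ satisfying (\ref{eq:good}). These two inequalities will give the bound for every $P$.

\smallskip\noindent{\em Moving the covariance.}
Let $P$ have rank at most $k$, put $Q=I-P$, and suppose $c=\|AQ\|^2=\tr(GQ)$ is at least $k$. We must show that $\tr(\Delta Q)\le64\eta c$. Set
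\[
\theta=\frac{k}{2c}\le\frac12,\qquad L=(1-\theta)K+\theta Q .
\]
The matrix $L$ is positive definite, and $\tr(GL)\le 5k/2$ by (\ref{eq:ridge}). Let $x$ have law $N(0,L)$, with density $p_L$. Then $Z=\E_x[e^{F(x)}p_K(x)/p_L(x)]$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E_xF(x)\le\ln Z+\E_x\ln\frac{p_L(x)}{p_K(x)}
=\ln Z+\tfrac12\big(\tr(K^{-1}L)-d-\ln\det(K^{-1}L)\big).
\end{equation}
Choose an orthonormal basis that lists the range of $P$ first and the range of $Q$ second. In this basis,
\[
K^{-1}L=(1-\theta)I+\theta(I+G)Q=\begin{pmatrix}(1-\theta)I&\theta G_{12}\\0&I+\theta G_{22}\end{pmatrix}.
\]
The upper left block has size at most $k$, and $G_{22}$ is positive semidefinite with trace $c$. Hence this matrix has trace at most $d+\theta c=d+k/2$ and determinant at least $2^{-k}$. The right side of (\ref{eq:jensen}) is therefore at most $\ln(1/\delta)+k\le2k/\delta\le m\eta^2$.

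On the left side, (\ref{eq:moments}) gives $\E_x|Ax|^4\le3(\tr(GL))^2\le3(5k/2)^2$. Thus
\[
m\eta^2\ \ge\ \E_xF(x)\ \ge\ \frac{m\eta}{k}\tr(\Delta L)-29m\eta^2 ,
\]
and so $\tr(\Delta L)\le30\eta k$. Finally, by (\ref{eq:good}),
\[
\theta\tr(\Delta Q)=\tr(\Delta L)-(1-\theta)\tr(\Delta K)\le32\eta k=64\eta\,\theta c .
\]
Dividing by $\theta$ proves (b).
\end{proofof}

\begin{proofof}{Lemma \ref{lem:round}}
Let $R=B(I-P)$. Then $W^TR=0$, so $U^TR=(U-W)^TR$, and
\[
\|R\|^2=\|U^TR\|^2+\|(I-UU^T)B(I-P)\|^2\le\eta^2\|R\|^2+\|(I-UU^T)B\|^2 .
\]
\end{proofof}

\begin{proofof}{Theorem \ref{thm:main}}
Fix a constant $\delta$ such that $1-6\delta$ is at least the prescribed success probability. Then $m=O(k/\eps^2)$. We may assume $k\le\min(n,d)$, since otherwise $C^t=A^t$ will do. We may also assume $m^2<nd$, since otherwise the servers can send their whole inputs to the CP, which outputs a best rank-$k$ approximation while the others output zero.

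Run {\sc SketchAndRound}. The output is $C=AP$, which has rank at most $k$ because $Y$ has $k$ rows. Let $B=SA$, so that $M^T=TB^T$ and $Y=W^TB$. Apply Theorem \ref{thm:sketch} to $A$ with the sketch $S$ and, conditionally on $S$, to $B^T$ with the sketch $T$. Both applications succeed with probability at least $1-6\delta$. Lemma \ref{lem:round} applies because $\|W-U\|^2\le mk/m^2\le\eta^2$. Hence
\begin{align*}
(1-\eta^2)(1-64\eta)^2\|A(I-P)\|^2
&\le(1-\eta^2)(1-64\eta)\|B(I-P)\|^2&&\text{by (b) for $S$}\\
&\le(1-64\eta)\|(I-UU^T)B\|^2&&\text{by Lemma \ref{lem:round}}\\
&\le\|(I-UU^T)M\|^2&&\text{by (b) for $T$}\\
&=f_k(M)^2&&\text{by the choice of $U$}\\
&\le(1+\eta)^2f_k(A)^2&&\text{by (a) for $T$ and $S$.}
\end{align*}
Since $(1+\eta)^2/(1-\eta^2)\le(1-\eta)^{-2}$, we get $\|A-C\|\le f_k(A)/(1-65\eta)\le(1+\eps)f_k(A)$.

Next we count the resources. Each server exchanges with the CP the descriptions of $2m$ rows, one $m\times m$ matrix, one $m\times k$ matrix and two $k\times d$ matrices. In total this is $O(s(dk+m^2))=O(sdk+sk^2/\eps^4)$ numbers. The time is polynomial. The space is $O(nd)$ per server: entries of $S$ and $T$ are generated when needed, $SA^t$ is processed one row at a time, the CP adds up replies as they arrive, and $P$ is applied through a basis of the row space of $Y$.

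Finally, suppose the inputs have $b$-bit entries. The description of a row of $S$ or $T$ has $O(\log(nd))$ bits. The other messages are sent as
\[
m\,SA^tT^T,\qquad mW,\qquad m^{3/2}\,W^TSA^t,\qquad m^{3/2}\,Y .
\]
These are integer matrices, with entries of absolute value at most $nd2^b$, $m$, $m^2n2^b$ and $sm^2n2^b$ respectively. As $m^2<nd$, every entry fits in $O(b+\log(nd))$ bits.
\end{proofof}

\end{document}
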